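# On derivative-free trust-region algorithms that reach the noise floor of a convex set up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a function with Lipschitz gradient over a closed convex set, when values are available only in a convex domain and carry an arbitrary error of size at most $\varepsilon_f$. To each feasible point $x$ and budget $N\ge n+3$ we attach a number $\omega_N(x)$, which measures how deep a smooth well can be hidden near $x$. We give a randomized trust-region algorithm that, knowing $\varepsilon_f$ and the Lipschitz constant, almost surely settles at a point $\bar x$ whose proximal stationarity measure is $O(\omega_N(\bar x))$. It uses $O(n^3\vartheta^4N)$ evaluations per iteration, where $\vartheta$ measures the thinness of the evaluation domain and equals 1 for relaxable constraints. Conversely, unless the feasible set is smaller than the noise scale, no algorithm with $N/2-2$ evaluations can guarantee less than a constant multiple of $\omega_N(x)$, even for strongly convex functions with minimizer near $x$. The constants do not depend on the dimension, the set, the point, the budget or the noise. We estimate $\omega_N$ for unconstrained problems and for the simplex. Only function evaluations are counted: the construction of the models is not computationally efficient.

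**Keywords** Derivative-free optimization · Trust region · Convex constraints · Bounded noise · Minimax optimality

**Mathematics Subject Classification** 90C56 · 65K05 · 90C60

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

in which $\Omega\subset\mathbb R^n$ is non-empty, closed and convex, and $f$ is smooth but possibly nonconvex. All that can be computed, at the points of a closed convex set $\mathcal X\supset\Omega$, is a function $\tilde f$ with

$$|\tilde f(y)-f(y)|\le\varepsilon_f. \tag{2}$$

The case $\mathcal X=\mathbb R^n$ describes relaxable constraints, and $\mathcal X=\Omega$ describes unrelaxable ones.

Derivative-free trust-region methods for (1) were analysed by Conejo et al. (2013) and Verdério et al. (2017). The latter prove that the projected gradient tends to zero if the error in the model gradient is of the order of the sampling radius. Their error bounds were extended by Schwertner and Sobral (2022), models that use only feasible points were developed by Hough and Roberts (2022) and Roberts (2024), and an $O(n\epsilon^{-2})$ evaluation bound was given by Davar and Grapiglia (2025). These convergence theorems require exact values.

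When $\varepsilon_f>0$, stationarity can be guaranteed only up to some level, the *noise floor*. Unconstrained trust-region methods with noise were studied by Cao et al. (2024), Chaudhry and Scheinberg (2025) and Chaudhry et al. (2026). The last two papers reach a floor of order $\sqrt{n\varepsilon_f}$ with finite differences. The error bounds of randomized smoothing (Jin et al. 2018; Gasnikov et al. 2022) lead to the order $n^{1/4}\sqrt{\varepsilon_f}$. Admissible noise levels were studied for convex functions by Risteski and Li (2016), for second-order stationarity by Jin et al. (2018), and for highly smooth functions by Loginov et al. (2026). These are worst-case results, expressed through the dimension.

Here we extend the convergence theorem of Verdério et al. (2017) to noisy values, with a floor that is optimal up to a constant factor *for the given sets and at each point*. The floor is a local quantity $\omega_N(x)$. One algorithm attains it, and no algorithm with a polynomially smaller budget improves on it by more than a constant (Theorem 3). We know of no earlier result of this kind for (1). With the Lipschitz constant normalized to 1, the floor has order $(1+n/\log N)^{1/4}\sqrt{\varepsilon_f}$ for unconstrained problems. At a point of the simplex with $s$ non-zero entries it is $O(\sqrt{s\varepsilon_f})$, in every dimension.

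The optimality refers to the proximal measure defined in (4), which bounds the projected gradient from above and equals $\|\nabla f\|$ when $\Omega=\mathbb R^n$. The algorithm differs from that of Verdério et al. (2017) in its radius update. Its models require $\varepsilon_f$, the Lipschitz constant and full knowledge of $\Omega$ and $\mathcal X$.

Several ideas are borrowed:

- Trust regions with random models come from Bandeira et al. (2014) and Gratton et al. (2018).
- Measuring model accuracy only along feasible directions comes from Hough and Roberts (2022).
- Moduli that govern an estimation problem, and linear estimates obtained from them by duality, are classical (Donoho and Liu 1991; Donoho 1994). Related quantities were used for stochastic convex optimization by Zhu et al. (2016) and for interactive decision problems by Foster et al. (2021).
- Our fit is a polyhedral estimate (Juditsky and Nemirovski 2020) combined with the median of means (Nemirovski and Yudin 1983).
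- Hiding a random perturbation in the noise is the lower bound technique of Risteski and Li (2016) and Jin et al. (2018).

The objective function is subject to two assumptions.

**A1** *The function $f$ is differentiable on $\mathbb R^n$ and $\nabla f$ is Lipschitz continuous with constant $L_g$.*

**A2** *There is $f_{\rm low}$ such that $f\ge f_{\rm low}$ on $\Omega$.*

### 1.1 Structure of the paper

Section 2 presents the algorithm and proves its convergence under a probabilistic assumption on the models. Section 3 defines $\omega_N$. Section 4 shows that a good sampling distribution exists at every radius above $\omega_N(x)$, and Sect. 5 builds the models from it. The main theorem and two examples are in Sect. 6.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $P_\Omega$ for the projection onto $\Omega$, $e_i$ for the coordinate vectors and $t_+=\max\{t,0\}$. The mean with respect to a distribution $\nu$ is $\mathbb E_\nu$. By the *minimax theorem* we mean that $\min\max=\max\min$ for a bi-affine function on a product of two finite-dimensional compact convex sets. No attempt is made to optimize constants.

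## 2 Trust-region algorithm

Iteration $k$ uses a point $x^k\in\Omega$, a radius $\Delta_k$ and a model

$$m_k(x)=b_k+g_k^\top(x-x^k)+\tfrac12(x-x^k)^\top H_k(x-x^k). \tag{3}$$

For $x\in\Omega$ and $g\in\mathbb R^n$, define $\chi(x,g)\ge0$ by

$$\tfrac12\chi(x,g)^2=\max_{x+d\in\Omega}\left\{-g^\top d-\tfrac12\|d\|^2\right\}. \tag{4}$$

This is the measure used by Karimi et al. (2016). We abbreviate $\chi(x)=\chi(x,\nabla f(x))$ and $\chi_k=\chi(x^k,g_k)$. The maximizer in (4) is $p=P_\Omega(x-g)-x$, and $-g^\top p\ge\|p\|^2$. Hence

$$\|p\|\le\chi(x,g),\qquad -g^\top p=\tfrac12\left(\chi(x,g)^2+\|p\|^2\right). \tag{5}$$

In particular, $\|P_\Omega(x-\nabla f(x))-x\|\le\chi(x)$.

A trial step $d^k$ must satisfy $x^k+d^k\in\Omega$, $\|d^k\|\le\Delta_k$ and, for a fixed $\theta_1>0$,

$$m_k(x^k)-m_k(x^k+d^k)\ge\theta_1\chi_k\min\left\{\frac{\chi_k}{1+\|H_k\|},\Delta_k\right\}. \tag{6}$$

By (5), the step $\min\{1/(1+\|H_k\|),\Delta_k/\chi_k\}\,p$ qualifies with $\theta_1=1/2$. The step is judged by

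$$\rho_k=\frac{\tilde f(x^k)-\tilde f(x^k+d^k)}{m_k(x^k)-m_k(x^k+d^k)}.$$

**Algorithm 1** *Trust-region algorithm with a local minimum radius*

Data: $x^0\in\Omega$, $\beta>0$, $0<\tau_1<1<\tau_2$, $\eta\in(0,1)$, a function $\Delta_{\min}:\Omega\to[0,\infty)$, and $\Delta_0>0$ with $\Delta_0\ge\Delta_{\min}(x^0)$.

For $k=0,1,2,\dots$:

1. Build the model $m_k$.
2. If $\Delta_k\le\beta\chi_k$, compute a trial step $d^k$ and the ratio $\rho_k$.
3. If $\Delta_k\le\beta\chi_k$ and $\rho_k\ge\eta$, set $x^{k+1}=x^k+d^k$ and $\Delta_{k+1}=\max\{\tau_2\Delta_k,\Delta_{\min}(x^{k+1})\}$.
4. Otherwise set $x^{k+1}=x^k$. Set $\Delta_{k+1}=\tau_1\Delta_k$ if $\tau_1\Delta_k\ge\Delta_{\min}(x^k)$, and $\Delta_{k+1}=\Delta_k$ if not.

Note that $\Delta_k\ge\Delta_{\min}(x^k)$ for all $k$. Put $\lambda=(1-1/\tau_2)/2$ and $\alpha=\tau_1\lambda/2$. The models may be random.

**A3** *There are $\kappa_H\ge1$ and $\kappa_m>0$ such that, for all $k$, $\|H_k\|\le\kappa_H-1$ and, with probability at least $1-\alpha$ given the previous iterations,*

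$$|(g_k-\nabla f(x^k))^\top d|\le\kappa_m\Delta_k^2\quad\text{whenever } x^k+d\in\Omega\cap B(x^k,\Delta_k). \tag{7}$$

**A4** *With $\theta_2=\theta_1/(\beta\max\{\beta\kappa_H,1\})$, we have $\Delta_{\min}(x)^2\ge4\varepsilon_f/(\eta\theta_2)$ for all $x\in\Omega$.*

The model assumption of Verdério et al. (2017), together with their Lemma 1, implies A3 with probability one. Assumption A4 is void when $\varepsilon_f=0$.

### 2.1 Convergence analysis

Let $\mathcal S$ be the set of *successful* iterations, those that execute Step 3, and let $\mathcal D$ be the set of iterations that reduce the radius. Define

$$c=\max\left\{3\kappa_m,\ \frac2\beta,\ 2\kappa_H,\ \frac{2\kappa_m+L_g+\kappa_H+\theta_2}{(1-\eta)\theta_1},\ \frac{42(1+L_g)}{\lambda}\right\},$$

$$D=\frac1{1-\tau_1^2}\left(\Delta_0^2+\frac{4\tau_2^2(f(x^0)-f_{\rm low})}{\eta\theta_2}\right).$$

**Lemma 1** *Under A1–A4, the sequence $\{f(x^k)\}$ is non-increasing and $\sum_{k\in\mathcal S\cup\mathcal D}\Delta_k^2\le D$.*

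*Proof* For $k\in\mathcal S$ we have $\chi_k\ge\Delta_k/\beta$, so the left side of (6) is at least $\theta_2\Delta_k^2$. By (2) and A4,

$$f(x^k)-f(x^{k+1})\ge\eta\theta_2\Delta_k^2-2\varepsilon_f\ge\tfrac12\eta\theta_2\Delta_k^2.$$

Thus $\sum_{\mathcal S}\Delta_k^2\le2(f(x^0)-f_{\rm low})/(\eta\theta_2)$.

In a run of unsuccessful iterations, the radii with index in $\mathcal D$ form a geometric sequence of ratio $\tau_1$. It starts at $\Delta_0$ or at $\Delta_{j+1}$ with $j\in\mathcal S$. If $\Delta_{j+1}\ne\tau_2\Delta_j$, then $\Delta_{j+1}=\Delta_{\min}(x^{j+1})$ and the run contains no reduction. Therefore

$$\sum_{\mathcal D}\Delta_k^2\le\frac{\Delta_0^2+\tau_2^2\sum_{\mathcal S}\Delta_k^2}{1-\tau_1^2}.$$

Adding the two bounds gives the result. ∎

**Lemma 2** *Under A1–A4, if (7) holds and $\chi(x^k)\ge c\Delta_k$, then $k\in\mathcal S$.*

*Proof* Write $\chi=\chi(x^k)$, and let $p$ be the maximizer in (4) for $g=\nabla f(x^k)$. By (5) and convexity, (7) applies to $d=(\Delta_k/\chi)p$. Testing the definition of $\chi_k$ with $p$ gives

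$$\chi_k^2\ge\chi^2-2\kappa_m\Delta_k\chi\ge\chi^2/4.$$

So $\chi_k\ge c\Delta_k/2$. Hence $\Delta_k\le\beta\chi_k$, and the predicted reduction is at least $\theta_1c\Delta_k^2/2$. The numerator and the denominator of $\rho_k$ differ by at most

$$\kappa_m\Delta_k^2+\tfrac12(L_g+\kappa_H)\Delta_k^2+2\varepsilon_f\le\tfrac12(2\kappa_m+L_g+\kappa_H+\theta_2)\Delta_k^2.$$

The choice of $c$ gives $\rho_k\ge\eta$. ∎

**Lemma 3** *Under A1–A4, $\chi(x^{k+1})\le\chi(x^k)+3(1+L_g)\Delta_k$ for $k\in\mathcal S$.*

*Proof* Put $a=1+L_g$ and $\chi_+=\chi(x^{k+1})$, and let $p$ be the maximizer in (4) that defines $\chi_+$. Since $f(x^{k+1})\le f(x^k)$, we have $\nabla f(x^k)^\top d^k\le L_g\Delta_k^2/2$. Using $\|p\|\le\chi_+$,

$$\begin{aligned}\tfrac12\chi_+^2&\le-\nabla f(x^k)^\top(p+d^k)-\tfrac12\|p+d^k\|^2+\nabla f(x^k)^\top d^k+p^\top d^k+\tfrac12\|d^k\|^2+L_g\Delta_k\chi_+\\&\le\tfrac12\chi(x^k)^2+a\Delta_k\chi_++\tfrac12a\Delta_k^2.\end{aligned}$$

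Thus $(\chi_+-a\Delta_k)^2\le\chi(x^k)^2+2a^2\Delta_k^2$, which implies the claim. ∎

We can now prove the convergence theorem.

**Theorem 1** *Assume A1–A4, and let $\mathcal K=\{k\mid\chi(x^k)\ge(c/\tau_1)\Delta_{\min}(x^k)\}$. Then*

$$\mathbb E\sum_{k\in\mathcal K}\chi(x^k)^2\le\Gamma:=\frac1\lambda\left(\frac{\chi(x^0)^3}{c\Delta_0}+\frac{9c^2D}{\tau_1}\right). \tag{8}$$

*In particular, the following statements hold almost surely.*

*(i) If $\varepsilon_f=0$ and $\Delta_{\min}\equiv0$, then $\|P_\Omega(x^k-\nabla f(x^k))-x^k\|\le\chi(x^k)\to0$.*

*(ii) If $\inf_\Omega\Delta_{\min}>0$, the iterates are eventually equal to a point $\bar x$ with $\chi(\bar x)<(c/\tau_1)\Delta_{\min}(\bar x)$.*

*Proof* Let $\Psi_k=\chi(x^k)^3/\Delta_k$, and let $E_k$ be the event $\chi(x^k)\ge c\Delta_k$.

Suppose that $E_k$ occurs. If $k\in\mathcal S$, Lemma 3 gives

$$\Psi_{k+1}\le\frac{(1+\lambda/14)^3}{\tau_2}\Psi_k\le\left(\frac1{\tau_2}+\frac\lambda2\right)\Psi_k=\left(1-\frac{3\lambda}2\right)\Psi_k.$$

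Otherwise $\Psi_{k+1}\le\Psi_k/\tau_1$, and by Lemma 2 this case has conditional probability at most $\alpha$. So on $E_k$ the conditional mean of $\Psi_{k+1}$ is at most $(1-\lambda)\Psi_k$.

Suppose that $E_k$ does not occur. If $k\notin\mathcal S\cup\mathcal D$, then $\Psi_{k+1}=\Psi_k$. If $k\in\mathcal S\cup\mathcal D$, then $\chi(x^{k+1})\le2c\Delta_k$, so $\Psi_{k+1}\le8c^3\Delta_k^2/\tau_1$.

These inequalities and Lemma 1 show that each $\Psi_k$ is a bounded random variable. Taking means and summing over $k$,

$$\lambda\,\mathbb E\sum_k\Psi_k1_{E_k}\le\Psi_0+8c^3D/\tau_1.$$

On $E_k$ we have $\chi(x^k)^2\le\Psi_k/c$. If $k\in\mathcal K$ and $E_k$ fails, then $\tau_1\Delta_k>\Delta_{\min}(x^k)$, so $k\in\mathcal S\cup\mathcal D$. By Lemma 1, these indices contribute at most $c^2D$. This proves (8).

The series in (8) is almost surely finite, which gives (i). In case (ii), $\mathcal S$ is finite by Lemma 1, so the iterates are eventually constant. The set $\mathcal K$ is almost surely finite as well, because its terms in (8) are bounded away from zero. ∎

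## 3 The noise floor at a point

It remains to find the smallest $\Delta_{\min}$ for which A3 can be ensured. From now on we take $L_g=1$, which is achieved by dividing $f$, $\tilde f$ and $\varepsilon_f$ by $L_g$. If $\mathcal X$ has empty interior, we work in its affine hull.

**A5** *There are $\vartheta\ge1$ and $\bar\delta>0$, with $\bar\delta\ge\sqrt{\varepsilon_f}$, such that $\mathcal X\cap B(x,\delta)$ contains a ball of radius $\delta/\vartheta$ for all $x\in\Omega$ and $0<\delta\le\bar\delta$.*

For $\mathcal X=\mathbb R^n$ this holds with $\vartheta=1$, whatever $\Omega$ is. For a compact $\mathcal X$ of positive diameter at least $\sqrt{\varepsilon_f}$, a homothety centred at $x$ shows that $\vartheta$ can be taken as the ratio of the diameter to the inradius. We set

$$R=4\vartheta\sqrt{n\varepsilon_f}.$$

Radii above $R$ are handled by finite differences.

**Lemma 4** *Assume A1 and A5. Let $x\in\Omega$, $\Delta>0$ and $\Delta\ge R$. There are $n+1$ points of $\mathcal X$, depending only on $x$ and $\Delta$, whose values $\tilde f$ determine linearly a vector $\bar g$ with $\|\bar g-\nabla f(x)\|\le\Delta$.*

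*Proof* Let $\delta=\min\{\bar\delta,\Delta/(4\vartheta\sqrt n)\}$, so that $\delta\ge\sqrt{\varepsilon_f}$. Choose $B(y,\delta/\vartheta)\subset\mathcal X\cap B(x,\delta)$, and let $\bar g$ be the forward difference gradient at $y$ with step $\delta/\vartheta$. Then

$$\|\bar g-\nabla f(x)\|\le\delta+\sqrt n\left(\frac{\delta}{2\vartheta}+\frac{2\vartheta\varepsilon_f}{\delta}\right)\le\frac\Delta4+\frac\Delta8+\frac R2\le\Delta.\qquad∎$$

When $\varepsilon_f=0$, this already gives (7) with $\kappa_m=1$, so Theorem 1(i) applies. Henceforth $\varepsilon_f>0$. Let $\mathcal H$ be the set of functions on $\mathbb R^n$ with 1-Lipschitz gradient.

**Definition 1** A radius $r>0$ is *$N$-hidden at $x\in\Omega$* if there is a random function $h$, with finitely many realizations, all in $\mathcal H$, such that

(a) every realization satisfies $\min\{h(z)\mid z\in\Omega\cap B(x,r)\}\le-r^2$;

(b) $\mathbb P(|h(y)|>\varepsilon_f)\le1/N$ for every $y\in\mathcal X$.

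The supremum of these radii is denoted by $\omega_N(x)$.

Thus $h$ always has a well of depth $r^2$ near $x$, but any single evaluation is unlikely to distinguish $h$ from zero. The number $\omega_N(x)$ is non-increasing in $N$ and does not depend on $f$. The constant function $h\equiv-\varepsilon_f$ shows that $\omega_N(x)\ge\sqrt{\varepsilon_f}$.

**Lemma 5** *Let $h\in\mathcal H$ satisfy the inequality in (a), $|h(x)|\le\varepsilon_f$, and $|\nabla h(x)^\top(z-x)|\le Gr$ for all $z\in\Omega\cap B(x,r)$. Then $r\le2G+\sqrt{2\varepsilon_f}$. Consequently, under A5, $\omega_N(x)\le3R$ for $N\ge n+3$.*

*Proof* Taylor's formula gives $r^2\le\varepsilon_f+Gr+r^2/2$, and the first claim follows.

Now let $r$ be $N$-hidden with $N\ge n+3$. By (b), some realization has $|h|\le\varepsilon_f$ at $x$ and at the $n+1$ points of Lemma 4 for $\Delta=R$. Applying that lemma to $h$, with observed values zero, gives $\|\nabla h(x)\|\le R$. So we may take $G=R$. ∎

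The next lemma shows that $\omega_N$ grows sublinearly with the distance from a point.

**Lemma 6** *For $x,x'\in\Omega$ and every real $j\ge1$,*

$$\omega_{N+2}(x')\le\max\left\{\|x-x'\|/j,\ 16(j+1)^3\omega_N(x)\right\}.$$

*Proof* Let $r$ be $(N+2)$-hidden at $x'$, by means of $h$. Put

$$\ell=r+\|x-x'\|,\qquad\gamma=\frac{r^2}{2\ell^2},\qquad\bar h(y)=h(x'+\gamma(y-x')).$$

The gradient of $\bar h$ is $\gamma^2$-Lipschitz, and the homothety maps $\mathcal X$ into itself. Condition on the event that $|h(x')|\le\varepsilon_f$ and $|\bar h(x)|\le\varepsilon_f$. It has probability at least $N/(N+2)$, so the conditioned $\bar h$ satisfies (b) with $1/N$.

A function $\varphi$ with $L$-Lipschitz gradient satisfies, for $t\in[0,1]$,

$$\varphi(u+t(v-u))\le(1-t)\varphi(u)+t\varphi(v)+\tfrac12Lt\|v-u\|^2.$$

Take $z\in\Omega\cap B(x',r)$ with $h(z)\le-r^2$. Applying the inequality to $h$ gives $\bar h(z)\le\varepsilon_f-\gamma r^2/2$. Applying it to $\bar h$ then gives

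$$\bar h(x+t(z-x))\le\varepsilon_f-\frac{t\gamma r^2}2+\frac{t\gamma^2\ell^2}2=\varepsilon_f-\frac{tr^4}{8\ell^2}.$$

Let $\bar r=r^4/(16\ell^3)$ and $t=\bar r/\ell$. The point above lies in $\Omega\cap B(x,\bar r)$, and the bound equals $\varepsilon_f-2\bar r^2$. So either $\bar r<\sqrt{\varepsilon_f}$ or $\bar r$ is $N$-hidden at $x$. In both cases $r^4\le16\ell^3\omega_N(x)$. If $r>\|x-x'\|/j$, then $\ell\le(j+1)r$, and hence $r\le16(j+1)^3\omega_N(x)$. ∎

We shall also need a cutoff function.

**Lemma 7** *Given $x$ and $t>0$, there is $\zeta:\mathbb R^n\to[0,1]$, equal to 1 on $B(x,t)$ and to 0 outside $B(x,2t)$, with the following property. If $|\varphi|\le a_0t^2$, $\|\nabla\varphi\|\le a_1t$ and $\nabla\varphi$ is $a_2$-Lipschitz on $B(x,2t)$, then $\nabla(\zeta\varphi)$ is $(4a_0+4a_1+a_2)$-Lipschitz on $\mathbb R^n$.*

*Proof* With $u=\|y-x\|/t$, let $\zeta(y)=1-2(u-1)^2$ for $1\le u\le3/2$ and $\zeta(y)=2(2-u)^2$ for $3/2\le u\le2$. Then $\|\nabla\zeta\|\le2/t$, and $\nabla\zeta$ is $(4/t^2)$-Lipschitz. The product rule gives the bound on $B(x,2t)$. It extends to $\mathbb R^n$ because $\nabla(\zeta\varphi)$ is continuous and vanishes outside this ball. ∎

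## 4 Sample set geometry

In this section we fix $x\in\Omega$ and $r$ with $\omega_N(x)<r<R$. Let $\mathcal G$ be the set of functions in $\mathcal H$ that vanish outside $B(x,2R)$. This set is convex and symmetric, and its members are $2R$-Lipschitz. By the Arzelà–Ascoli theorem, applied to the functions and their gradients, it is compact in the uniform norm. Let $\mathcal G_r$ consist of the members of $\mathcal G$ that satisfy the inequality in (a).

The next property takes the place of poisedness. It says that a single distribution detects every well through the insensitive loss of support vector regression.

**Lemma 8** *There is a probability distribution $\nu$ on a finite set $Y\subset\mathcal X\cap B(x,2R)$ such that*

$$\mathbb E_\nu\left(|h|-\frac{\varepsilon_f}2\right)_+\ge\frac{\varepsilon_f}{4N}\quad\text{for all } h\in\mathcal G_r. \tag{9}$$

*Proof* We may assume that $\mathcal G_r\ne\emptyset$. Put $\xi=\varepsilon_f/(8N)$. Choose a finite $\xi$-net $\mathcal G'$ of $\mathcal G_r$ in the uniform norm, and a finite $\xi/(2R)$-net $Y$ of $\mathcal X\cap B(x,2R)$. Consider the matrix game on $Y\times\mathcal G'$ with payoff $(|h(y)|-\varepsilon_f/2)_+$, in which the player choosing $y$ maximizes.

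Suppose that its value is at most $3\xi$. By the minimax theorem, some random $h\in\mathcal G'$ has mean payoff at most $3\xi$ at every point of $Y$. The mean payoff is then at most $4\xi=\varepsilon_f/(2N)$ on $\mathcal X\cap B(x,2R)$, and it is zero on the rest of $\mathcal X$. Markov's inequality gives (b). So $r$ is $N$-hidden, which contradicts $r>\omega_N(x)$.

The value therefore exceeds $3\xi$. An optimal strategy $\nu$ on $Y$ has mean payoff at least $3\xi$ against $\mathcal G'$, and at least $2\xi$ against $\mathcal G_r$. ∎

A second application of the minimax theorem turns detection into estimation.

**Lemma 9** *For each $z\in\Omega\cap B(x,r)$ there is $w:Y\to\mathbb R$ such that*

$$\mathbb E_\nu|w|\le\frac{2r^2}{\varepsilon_f},\qquad\max_Y|w|\le\frac{4Nr^2}{\varepsilon_f}, \tag{10}$$

*and $|h(z)-\mathbb E_\nu(wh)|\le r^2$ for all $h\in\mathcal G$.*

*Proof* Let $W$ be the compact convex set defined by (10). We first show that for each $h\in\mathcal G$ some $w\in W$ satisfies

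$$h(z)-\mathbb E_\nu(wh)\le r^2. \tag{11}$$

If $h(z)\le r^2$, take $w=0$. Otherwise put $h'=r^2h/h(z)$, so that $-h'\in\mathcal G_r$. Let $E=\{y\in Y\mid|h'(y)|>\varepsilon_f/2\}$. By the definition of $E$ and (9),

$$\mathbb E_\nu(|h'|1_E)\ge q:=\max\left\{\frac{\varepsilon_f\,\nu(E)}2,\frac{\varepsilon_f}{4N}\right\}.$$

Then $w=(r^2/q)\,\mathrm{sign}(h')1_E$ belongs to $W$ and satisfies $\mathbb E_\nu(wh')\ge r^2$. This means that $\mathbb E_\nu(wh)\ge h(z)$.

The restrictions of the members of $\mathcal G$ to $Y\cup\{z\}$ form a finite-dimensional compact convex set. By the minimax theorem, a single $w\in W$ satisfies (11) for all $h\in\mathcal G$. Replacing $h$ by $-h$ gives the absolute value. ∎

The distribution $\nu$ does not depend on $z$. Hence one sample serves to estimate the objective function on all of $\Omega\cap B(x,r)$.

## 5 Model building

Let $x\in\Omega$ and $\Delta\ge2\omega_N(x)$. If $\Delta\ge R$, the model gradient $g$ is the vector of Lemma 4. If $\Delta<R$, put

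$$r=2\omega_N(x),\qquad K=\{d\mid x+d\in\Omega\cap B(x,r)\}.$$

Consider the norm on $\operatorname{span}K$ whose unit ball is $\operatorname{conv}(K\cup-K)$. Let $\mathcal N$ be a maximal subset of $K$ that contains 0 and has mutual distances greater than $1/2$ in this norm. Comparing volumes gives $|\mathcal N|\le5^n$. Every point of $K$ is within $1/2$ of $\mathcal N$, and so

$$\max_{d\in K}|v^\top d|\le2\max_{d\in\mathcal N}|v^\top d|\quad\text{for all } v\in\mathbb R^n. \tag{12}$$

For $d\in\mathcal N$, let $w_d$ be the weight of Lemma 9 for $z=x+d$. Let $\zeta$ be the cutoff of Lemma 7 with $t=R$. Put $M=\lceil n^2\vartheta^4N\rceil$, and let $J$ be the smallest odd integer with $J\ge5n+2\log_2(1/\alpha)$.

**Algorithm 2** *Model gradient for $\Delta<R$*

1. Evaluate $\tilde f(x)$, and compute $\bar g$ by Lemma 4 with radius $R$. Write $\tilde\varphi(y)=\tilde f(y)-\tilde f(x)-\bar g^\top(y-x)$.
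2. Draw $J$ blocks of $M$ points, all independently from $\nu$, and evaluate $\tilde f$ at them.
3. For each $d\in\mathcal N$, average $w_d\zeta\tilde\varphi$ over each block. Let $\hat\varphi(d)$ be the median of the $J$ averages.
4. Find $(b,v)$ minimizing $\max_{d\in\mathcal N}|b+v^\top d-\hat\varphi(d)|$, and return $g=\bar g+v$.

Here the sampling radius $2R$ is larger than the trust-region radius. This reverses the order of the two radii in Verdério et al. (2017).

**Theorem 2** *Assume A1 with $L_g=1$ and A5. Let $\varepsilon_f>0$, $x\in\Omega$ and $\Delta\ge2\omega_N(x)$. With probability at least $1-\alpha$,*

$$|(g-\nabla f(x))^\top d|\le13000\,\Delta^2\quad\text{whenever } x+d\in\Omega\cap B(x,\Delta).$$

*The construction uses $n+1$ evaluations if $\Delta\ge R$, and $n+2+JM$ otherwise. All of them are in $\mathcal X$.*

*Proof* The case $\Delta\ge R$ is Lemma 4, so let $\Delta<R$. Put $\varphi(y)=f(y)-\tilde f(x)-\bar g^\top(y-x)$. Then $|\tilde\varphi-\varphi|\le\varepsilon_f$, $|\varphi(x)|\le\varepsilon_f$ and $\|\nabla\varphi(x)\|\le R$. On $B(x,2R)$ we therefore have

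$$\|\nabla\varphi\|\le3R,\qquad|\varphi|\le\varepsilon_f+4R^2\le65\vartheta^2n\varepsilon_f=\tfrac{65}{16}R^2.$$

By Lemma 7, $\zeta\varphi/30\in\mathcal G$. As $\zeta=1$ on $B(x,r)$, Lemma 9 gives

$$|\varphi(x+d)-\mathbb E_\nu(w_d\zeta\varphi)|\le30r^2\quad\text{for } d\in\mathcal N.$$

Fix $d\in\mathcal N$ and a block $y^1,\dots,y^M$. Its average in Step 3 differs from $\mathbb E_\nu(w_d\zeta\varphi)$ by at most

$$U=\left|\frac1M\sum_i(w_d\zeta\varphi)(y^i)-\mathbb E_\nu(w_d\zeta\varphi)\right|+\frac{\varepsilon_f}M\sum_i|w_d(y^i)|.$$

By (10), $\mathbb E_\nu w_d^2\le8Nr^4/\varepsilon_f^2$. Hence

$$\mathbb EU\le65\vartheta^2n\sqrt{8N/M}\,r^2+2r^2\le186r^2.$$

Thus $U>1488r^2$ with probability at most $1/8$. The probability that this happens in at least half of the blocks is at most $2^J8^{-J/2}=2^{-J/2}$. Since $5^n2^{-J/2}\le\alpha$, with probability at least $1-\alpha$ we have

$$|\hat\varphi(d)-\varphi(x+d)|\le1518r^2\quad\text{for all } d\in\mathcal N.$$

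On this event, the pair $(\varphi(x),\nabla\varphi(x))$ has residual at most $1519r^2$ in Step 4, and therefore so does $(b,v)$. Since $v-\nabla\varphi(x)=g-\nabla f(x)$,

$$|b-\varphi(x)+(g-\nabla f(x))^\top d|\le3038r^2\quad\text{for all } d\in\mathcal N.$$

Subtracting the case $d=0$ and using (12), we get $|(g-\nabla f(x))^\top d|\le12152r^2$ on $K$. Finally, if $x+d\in\Omega\cap B(x,\Delta)$, then $(r/\Delta)d\in K$. The error along $d$ is thus at most $12152r\Delta\le13000\Delta^2$. ∎

## 6 Optimality of the noise floor

Fix $N\ge n+3$. We run Algorithm 1 with

$$\Delta_{\min}=\kappa_0\,\omega_{N+2},\qquad\kappa_0=2\max\{1,(\eta\theta_2)^{-1/2}\}.$$

The gradients $g_k$ are those of Sect. 5 with $N+2$ in place of $N$, and the $H_k$ are any symmetric matrices with $\|H_k\|\le\kappa_H-1$. All choices other than the sampling follow fixed rules. Each iteration then has finitely many outcomes, so no question of measurability arises.

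Let $\mathcal F_N(x)$ be the set of functions in $\mathcal H$ that are $\frac15$-strongly convex and whose minimizer over $\Omega$ lies in $B(x,2\omega_N(x))$. For such a function, with minimizer $x^*$, and for all $y\in\Omega$,

$$\tfrac1{25}\|y-x^*\|^2\le\tfrac25\left(f(y)-f(x^*)\right)\le\chi(y)^2. \tag{13}$$

The first inequality is quadratic growth. The second follows from strong convexity on taking $d=(x^*-y)/5$ in (4).

We now state the main result.

**Theorem 3** *Assume A5, and let $\varepsilon_f>0$ and $N\ge n+3$. There is a constant $C$, depending only on $\beta,\eta,\theta_1,\tau_1,\tau_2$ and $\kappa_H$, such that the following hold.*

*(i) Let $f$ satisfy A1 with $L_g=1$ and A2. Each iteration evaluates $\tilde f$ at $O(n^3\vartheta^4N)$ points of $\mathcal X$. Almost surely, the iterates are eventually equal to a point $\bar x$ with*

$$\|P_\Omega(\bar x-\nabla f(\bar x))-\bar x\|\le\chi(\bar x)\le C\omega_N(\bar x).$$

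*For every $\epsilon>0$, the expected number of iterations with $\chi(x^k)>\max\{\epsilon,C\omega_N(x^k)\}$ is at most $\Gamma/\epsilon^2$.*

*(ii) If $f\in\mathcal F_N(x)$ for some $x\in\Omega$, then (i) holds with $\omega_N(x)$ in place of $\omega_N(\bar x)$ and $\omega_N(x^k)$. The algorithm does not need to know $x$.*

*(iii) Suppose that $\operatorname{diam}\Omega\ge2\sqrt{\varepsilon_f}$, and let $x\in\Omega$. Consider any adaptive randomized algorithm, possibly depending on $x$, that makes at most $N/2-2$ evaluations in $\mathcal X$ and returns $\hat y\in\Omega$. There are $f\in\mathcal F_N(x)$ and $\tilde f$ satisfying (2) such that*

$$\mathbb P\left(\chi(\hat y)\ge\frac{\omega_N(x)}{50}\right)\ge\frac12.$$

*Proof* Put $C_1=c\kappa_0/\tau_1$ and $C=16C_1(10C_1+1)^3$, where $c$ is computed with $\kappa_m=13000$.

*Part (i).* Theorem 2 gives A3 and the number of evaluations. Assumption A4 holds because $\omega_{N+2}\ge\sqrt{\varepsilon_f}$. The claims now follow from Theorem 1 and $\omega_{N+2}\le\omega_N$.

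*Part (ii).* Let $y$ be $\bar x$, or an iterate $x^k$ with $k\notin\mathcal K$. Then $\chi(y)\le C_1\omega_{N+2}(y)$. By (13), $\|y-x\|\le5\chi(y)+2\omega_N(x)$. Lemma 6 with $j=10C_1$ yields

$$\chi(y)\le\max\left\{\tfrac12\chi(y)+\tfrac15\omega_N(x),\ C\omega_N(x)\right\}.$$

Hence $\chi(y)\le C\omega_N(x)$, and Theorem 1 applies as before.

*Part (iii).* Write $\omega=\omega_N(x)$, which is finite by Lemma 5, and let $f_0(y)=\frac3{10}\|y-x\|^2$. We distinguish two cases.

*Case $\omega^2>8\varepsilon_f$.* Choose an $N$-hidden radius $r$ with $r\ge\omega/2$ and $r^2\ge8\varepsilon_f$, and let $h$ be the corresponding random function. After multiplying each realization by a factor in $(0,1]$, we may assume that equality holds in (a).

Put $f_h=f_0+\frac25h$. This function belongs to $\mathcal H$ and is $\frac15$-strongly convex. Define $\tilde f_h(y)=f_0(y)$ if $|h(y)|\le\varepsilon_f$, and $\tilde f_h(y)=f_h(y)$ otherwise. Then (2) holds.

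Fix the random seed of the algorithm and run it on the values of $f_0$. Its evaluation points, its output and $x$ make at most $N/2$ points. By (b), with probability at least $1/2$ we have $|h|\le\varepsilon_f$ at all of them. On this event the run on $\tilde f_h$ is identical. By averaging, there is a realization $h$ for which the event has probability at least $1/2$ over the seed. In particular, $|h(x)|\le\varepsilon_f$ for this realization.

On the event, $f_h(\hat y)\ge-\frac25\varepsilon_f\ge-r^2/20$. On the other hand, (a) gives $\min_\Omega f_h\le-r^2/10$. The second inequality in (13), which uses only strong convexity, gives

$$\chi(\hat y)^2\ge r^2/50\ge\omega^2/200.$$

It remains to locate the minimizer $x^*$ of $f_h$. Suppose that $\ell=\|x^*-x\|>r$, and let $y=x+(r/\ell)(x^*-x)$. The equality in (a), convexity and quadratic growth give

$$-\frac{r^2}{10}\le f_h(y)\le f_h(x)-\frac r\ell\cdot\frac{\ell^2}{10}\le\frac{r^2}{20}-\frac{r\ell}{10}.$$

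So $\ell\le3r/2$, and $f_h\in\mathcal F_N(x)$.

*Case $\omega^2\le8\varepsilon_f$.* By the assumption on the diameter, there is a unit vector $u$ with $x+\sqrt{\varepsilon_f}\,u\in\Omega$. Let

$$f_1(y)=f_0(y)-\tfrac25\varepsilon_f\sin\left(u^\top(y-x)/\sqrt{\varepsilon_f}\right).$$

This function belongs to $\mathcal H$ and is $\frac15$-strongly convex. Its minimizer is within $5\|\nabla f_1(x)\|=2\sqrt{\varepsilon_f}$ of $x$. So $f_0$ and $f_1$ both belong to $\mathcal F_N(x)$, and $\tilde f=f_0$ satisfies (2) for both.

If $\|\hat y-x\|\ge\sqrt{\varepsilon_f}/5$, then $f_0(\hat y)-\min_\Omega f_0\ge0.012\varepsilon_f$. Otherwise $f_1(\hat y)\ge-0.08\varepsilon_f$, while $f_1(x+0.6\sqrt{\varepsilon_f}\,u)\le-0.11\varepsilon_f$. One of these two events has probability at least $1/2$. On that event, and for the corresponding function, (13) gives

$$\chi(\hat y)^2\ge0.0048\varepsilon_f\ge(\omega/50)^2.\qquad∎$$

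Parts (ii) and (iii) concern the same class of functions, so they determine the attainable accuracy near $x$ up to a constant.

The theorem also shows that nonconvexity raises the floor by at most a constant factor. Suppose that the diameter condition holds and that, for each $x$, some method with $N/2-2$ evaluations reaches $\chi<\epsilon$ on $\mathcal F_N(x)$ with probability greater than $1/2$. Then $\omega_N\le50\epsilon$ on $\Omega$. By (i), Algorithm 1 reaches $50C\epsilon$ for every $f\in\mathcal H$ that is bounded below on $\Omega$.

### 6.1 Relaxable constraints and unconstrained problems

**Proposition 1** *Let $\mathcal X=\mathbb R^n$ and $N\ge64$, and put $Q=(1+n/\log N)^{1/4}\sqrt{\varepsilon_f}$. Then $\omega_N(x)\le13Q$ for every $\Omega$ and every $x\in\Omega$. If $\Omega=\mathbb R^n$, then also $\omega_N(x)\ge Q/7$.*

*Proof* Let $r$ be $N$-hidden. Put $t^2=\min\{n,\frac12\log N\}$ and $\sigma^2=\varepsilon_f/(t\sqrt n)$, and let $Z$ be a standard Gaussian vector. By (b) and Markov's inequality, there is a realization $h$ such that $|h(x)|\le\varepsilon_f$ and the set

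$$E=\{v\mid|h(x+\sigma v)|>\varepsilon_f\}$$

satisfies $\mathbb P(Z\in E)\le2/N$.

Let $u$ be a unit vector with $u^\top\nabla h(x)=\|\nabla h(x)\|$. By the Cauchy–Schwarz inequality,

$$\mathbb P(Z+tu\in E)=\mathbb E\left[1_E(Z)e^{tu^\top Z-t^2/2}\right]\le\left(2e^{t^2}/N\right)^{1/2}\le\tfrac12.$$

Also $\mathbb P(\|Z\|>2\sqrt n)\le1/4$. So there is $v$ with $\|v\|\le2\sqrt n$ such that neither $v$ nor $v+tu$ lies in $E$. Taylor's formula between the two corresponding points gives

$$\|\nabla h(x)\|\le\frac{2\varepsilon_f}{\sigma t}+2\sigma\sqrt n+\frac{\sigma t}2\le\frac92\left(\frac{\varepsilon_f\sqrt n}t\right)^{1/2}\le5.4Q.$$

Lemma 5 yields $r\le13Q$.

For the lower bound, let $u$ be uniform on $\{\pm n^{-1/2}\}^n$. Put $\gamma=\sqrt{2\log(2N)/n}$ and $r^2=\varepsilon_f/(24\gamma)$. With the cutoff of Lemma 7 for $t=12r$, the function

$$h(y)=-r\,\zeta(y)\,u^\top(y-x)$$

belongs to $\mathcal H$, and $h(x+ru)=-r^2$. For each $y$, Hoeffding's inequality gives $|h(y)|\le24\gamma r^2=\varepsilon_f$ with probability at least $1-2e^{-n\gamma^2/2}=1-1/N$. Therefore

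$$\omega_N(x)^2\ge\varepsilon_f\max\left\{1,\tfrac1{48}\sqrt{n/\log N}\right\}\ge Q^2/49.\qquad∎$$

In the setting of Verdério et al. (2017), where infeasible points may be sampled, Algorithm 1 therefore reaches $O(Q)$ on every closed convex set. For unconstrained problems this order is optimal, in the sense of Theorem 3, for budgets ranging from polynomial to exponential in $n$.

### 6.2 The simplex

The second example shows that the floor can be far smaller at particular points.

**Proposition 2** *Let $\Omega=\{y\ge0\mid\sum_iy_i=1\}$, and let $\mathcal X\supset\Omega$ be any closed convex set. Let $N\ge n+3$ and $\varepsilon_f\le1/(2s^2)$ for an integer $s\ge1$.*

*(i) If $x\in\Omega$ has at most $s$ non-zero entries, then $\omega_N(x)\le13\sqrt{s\varepsilon_f}$.*

*(ii) If $n\ge s+2s^2$ and $x=(e_1+\dots+e_s)/s$, then $\omega_N(x)\ge\frac1{22}\sqrt{s\varepsilon_f/\log N}$.*

*Proof* (i) Let $r$ be $N$-hidden and put $t=\sqrt{2\varepsilon_f}\le1$. Some realization has $|h|\le\varepsilon_f$ at $x$ and at the $n$ feasible points $x+t(e_i-x)$. Since $\|e_i-x\|^2\le2$,

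$$|\nabla h(x)^\top(e_i-x)|\le2\varepsilon_f/t+t=2\sqrt{2\varepsilon_f}.$$

Let $x+d\in\Omega\cap B(x,r)$. The entries of $d$ sum to zero, and at most $s$ of them are negative. Hence $d=\sum_id_i(e_i-x)$ and $\sum_i|d_i|\le2\sqrt s\,r$. Lemma 5 with $G=4\sqrt{2s\varepsilon_f}$ gives the claim.

(ii) Split $2s^2$ of the zero coordinates of $x$ into pairs indexed by $j,l\in\{1,\dots,s\}$. Let $u_{jl}$ be the difference of the two coordinate vectors of a pair, divided by $\sqrt2$. Choose $v_1,\dots,v_s$ independently, with $v_j$ uniform on $\{\pm u_{j1},\dots,\pm u_{js}\}$. Put $b^2=\varepsilon_f/\log N$. With the cutoff of Lemma 7 for $t=b\sqrt s$, define

$$h(y)=-\frac{b^2}9\,\zeta(y)\sum_{j=1}^s\xi_j(y),\qquad\xi_j(y)=\sin\left(v_j^\top(y-x)/b\right).$$

The $v_j$ are orthonormal, so Lemma 7 gives $h\in\mathcal H$.

Let $i_j$ be the position of the positive entry of $v_j$. The point $z=x+\frac b{30}\sum_j(e_{i_j}-e_j)$ is feasible, and its distance from $x$ is $r=b\sqrt{s/450}$. Moreover,

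$$h(z)=-\frac{sb^2}9\sin\frac1{30\sqrt2}\le-r^2.$$

So (a) holds.

Now fix $y\in B(x,2b\sqrt s)$. The variables $\xi_j=\xi_j(y)$ are independent, symmetric and bounded by 1, and

$$\sum_j\mathbb E\xi_j^2\le\frac{\|y-x\|^2}{sb^2}\le4.$$

Since $\cosh a\le1+a^2$ for $|a|\le1$, we get $\mathbb E\exp(\pm\sum_j\xi_j)\le e^4$. Therefore, with probability at least $1-1/N$,

$$|h(y)|\le\frac{b^2(4+\log2N)}9\le\varepsilon_f.$$

Outside this ball $h$ vanishes. So (b) holds, and $r$ is $N$-hidden. ∎

For $\mathcal X=\Omega$, Assumption A5 holds in the affine hull with $\vartheta\le\sqrt2\,n$. Let $f\in\mathcal H$ be $\frac15$-strongly convex, with a minimizer that has $s$ non-zero entries, and let $\varepsilon_f\le1/(2s^2)$. By Theorem 3(ii), Algorithm 1 reaches $\chi=O(\sqrt{s\varepsilon_f})$. It evaluates only feasible points and does not need to know $s$.

## 7 Conclusion

We have extended the global convergence theory of derivative-free trust-region algorithms on convex sets to values with bounded noise. The limiting accuracy is governed by the local quantity $\omega_N$. Above it, one sampling distribution yields accurate models for every smooth objective function. Below it, up to a constant and unless the feasible set is smaller than the noise scale, even strongly convex problems cannot be solved with about $N/2$ evaluations.

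The budgets in the upper and lower bounds differ by a factor of order $n^3\vartheta^4$ times the number of iterations. We do not know how far this factor can be reduced, or whether $\vartheta$ can be removed from it. Our sampling distributions come from games of exponential size, and it remains open for which sets they can be computed in polynomial time.
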